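# Limits of Low-Order Penalties for Sparse Estimation with Structured Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In noiseless simultaneous sparse approximation, the Type II Bayesian penalty has a guarantee that separable penalties lack. On every full-spark $n\times m$ dictionary, a coefficient matrix with fewer than $n$ nonzero rows (sources), mutually orthogonal, is the only local minimum. Type II couples the coefficients and depends on the dictionary. We ask how much of this structure is necessary among continuous, non-decreasing functions of the row norms.

A penalty has *order* $q$ if it is a sum of non-decreasing terms that each involve at most $q$ rows, or if its variational form is built from such terms, each convex in the precisions. Type I has order 1, and Type II has order $n$ up to a monotone transformation. For every $q\le 0.381n$ we construct a full-spark dictionary on which no penalty of order $q$ has the Type II guarantee, however it is tuned to that dictionary. Conversely, an explicit penalty of order $k$ handles $k<n$ orthogonal sources on every full-spark dictionary. The worst-case order needed for $k$ sources is therefore $\Theta(k)$. Finally, for $n\ge3$ and $m>2n$, no dictionary-independent penalty of any order handles two orthogonal sources on all full-spark unit-norm tight frames.

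## 1 Introduction

Consider the noiseless model

$$Y=\Phi X_0, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_i$, $m>n$, and $X_0\in\mathbb R^{m\times t}$ has few nonzero rows. We call these rows *sources*. The dictionary has *full spark* if every $n$ of its columns are linearly independent.

Let $r(X)\in[0,\infty)^m$ be the vector of row $\ell_2$ norms of $X$. Throughout, a *penalty* is a function $g(X)=F(r(X))$, where $F$ is continuous, non-decreasing in each argument, and zero at the origin. The estimate of $X_0$ is obtained from

$$\min_X\ g(X)\qquad\text{s.t. }\ \Phi X=Y. \tag{2}$$

**Definition 1.** Fix $t\ge k$. A penalty is *$k$-exact* for $\Phi$ if $X_0$ is the only local minimizer of (2) whenever $X_0$ has between 1 and $k$ sources and they are mutually orthogonal.

For full-spark $\Phi$ the minimum in (2) is attained (see the Appendix), so such an $X_0$ is also the unique global minimizer.

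Wipf [12, Lemma 2], building on [13], shows that the Type II penalty is $(n-1)$-exact for every full-spark dictionary. Corollary 1 of the same paper states that no fixed Type I penalty $\sum_i h(r_i)$ shares this property. There is a great deal of room between these two results. One could tune a separable penalty to the dictionary, add pairwise terms for coherent columns, or use a non-separable penalty that ignores the dictionary. If any of these worked, the guarantee would hold for a much simpler estimator.

We show that none of them works in general. Matching the guarantee requires terms that couple a constant fraction of $n$ rows at once, and it also requires dependence on the dictionary. Section 2 defines the order of a penalty and introduces a family interpolating between Type I and Type II. Section 3 discusses earlier work on structured dictionaries, and Section 4 presents the results.

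## 2 Estimation via Penalties of Bounded Order

For an index set $T$, let $r_T$ be the corresponding subvector of $r$, let $\Phi_T$ be the corresponding submatrix of $\Phi$, and let $\mathbf 1_T$ be the indicator vector of $T$.

**Definition 2.** A penalty has *order* $q\ge1$ if it can be written in the additive form

$$F(r)=\sum_{1\le|T|\le q}h_T(r_T), \tag{3}$$

or in the variational form

$$F(r)=\inf_{\gamma>0}\ \sum_i\frac{r_i^2}{\gamma_i}+f(\gamma),\qquad f(\gamma)=\sum_{1\le|T|\le q}f_T(\gamma_T). \tag{4}$$

Each $h_T$ and $f_T$ is continuous and non-decreasing on the closed orthant and vanishes at the origin. Each $f_T$ is also convex as a function of the precisions $u_i=1/\gamma_i$.

The terms may depend on the whole dictionary in any way. The $h_T$ need not be concave, smooth, homogeneous, or efficiently computable.

After subtracting constants, order 1 includes weighted $\ell_p$ penalties and $\sum_i\log(r_i+\alpha)$ with $\alpha>0$. Order 2 includes correlation-based terms $\sum c_{ij}r_ir_j$ with $c_{ij}\ge0$, as in [10]. Overlapping group penalties with groups of size at most $q$ have order $q$. Form (4) is the representation behind iterative reweighted $\ell_2$ methods [9, 14], where convexity in the precisions arises from conjugate duality.

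For $1\le q\le n$, define $g_q$ by (4) with

$$f(\gamma)=\sum_{|T|=q}\det(\Phi_T^\top\Phi_T)\prod_{i\in T}\gamma_i=e_q(\Phi\Gamma\Phi^\top),\qquad\Gamma=\mathrm{diag}[\gamma]. \tag{5}$$

Here $e_q$ is the $q$-th elementary symmetric polynomial of the eigenvalues, so $f$ can be evaluated without enumerating subsets. Since $\prod_{i\in T}u_i^{-1}$ is convex, $g_q$ has order $q$. Mariet and Sra [8] use these polynomials for a similar interpolation in optimal experimental design.

At one end, $g_1(X)=2\sum_i\|\phi_i\|_2\,r_i$ is the $\ell_{1,2}$ norm with column normalization. At the other end, minimizing over the scale of $\gamma$ shows that the noiseless Type II penalty satisfies

$$g^{(II)}(X)=\inf_{\gamma>0}\ \sum_i\frac{r_i^2}{\gamma_i}+t\log\det(\Phi\Gamma\Phi^\top)=t(n+1)\log g_n(X)+\text{const}. \tag{6}$$

Strictly increasing transformations preserve local minimizers, so we identify Type II with $g_n$.

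## 3 Structured Dictionaries

One remedy for dictionary structure, proposed in [12], is to replace $\Phi$ by $W\Phi D$, with $W$ invertible and $D$ invertible and diagonal. These are chosen so that the result has unit columns and orthogonal rows of equal norm, that is, so that it is a *unit-norm tight frame*. Forster's theorem [5] provides such $W$ and $D$ for every full-spark dictionary. Our two main lower bounds persist after this normalization.

The closest earlier lower bound is due to Zhang, Wainwright and Jordan [16]. They construct a design on which every coordinate-separable, non-decreasing penalty has a local minimum with poor prediction error, even if the penalty is tuned to the design. Their setting is noisy regression with $t=1$, and their penalties have order 1. Other lower bounds treat convex penalties [2] and the preconditioned Lasso [7].

On the positive side, Tran and Webster [11] analyze global minima of symmetric, concave, non-separable penalties under a null space property. Wipf and Wu [15] prove recovery on clustered dictionaries for a reweighting rule derived from Type II. We know of no earlier lower bound on the order of interaction that a non-convex penalty needs, beyond the exclusion of order 1.

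## 4 Analysis

We first show that order $k$ suffices for $k$ sources. We then show that order proportional to $k$ is necessary, and finally we treat dictionary dependence. All proofs are in the Appendix.

### 4.1 Order $k$ Is Sufficient

Let $\kappa(X_0)$ be the condition number of the Gram matrix of the sources after each is scaled to unit norm. Orthogonal sources have $\kappa=1$.

**Theorem 1.** Let $\Phi$ have full spark and let $X_0$ have $k$ linearly independent sources, $1\le k<n$. Suppose that $k\,\kappa(X_0)\le q<n$, or that $k\,\kappa(X_0)<q=n$. Then $X_0$ is the only local minimizer of (2) with $g=g_q$. In particular, $g_k$ is $k$-exact for every full-spark dictionary with $n>k$.

The order therefore need not grow with the number of measurements. Any order beyond $k$ buys a tolerance to source correlation that does not depend on the dictionary.

### 4.2 Order Proportional to $k$ Is Necessary

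Our main result is the following. Put $\beta=(3-\sqrt5)/2=0.3819\ldots$

**Theorem 2.** Let $1\le q<\beta n$ and $t\ge n-1$. There is a full-spark unit-norm tight frame $\Phi$ with $n$ rows for which no penalty of order $q$ is $(n-1)$-exact. When $n=3q$, it can be chosen with $m=O(n^4)$ columns.

The dictionary is fixed before the penalty is chosen, and this is the main difficulty. A counterexample based on nearly parallel columns involves a small parameter, and a penalty tuned to the dictionary can vary rapidly at exactly that scale. The proof instead uses two properties that hold regardless of tuning.

**Lemma 1.** Let $F$ have order $q$, and let $V$ be a set of $p>q$ indices. Write $r^{(j)}$ for $r$ with entry $j$ set to zero. Then

$$\sum_{j\in V}F(r^{(j)})\ \ge\ (p-q)\,F(r). \tag{7}$$

Thus some row can be deleted while retaining a fraction $1-q/p$ of the cost. Inequality (7) is of the self-bounding type familiar from concentration of measure [4].

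**Lemma 2.** Let $F$ have order $q$ and satisfy $F(\lambda\mathbf 1)/\lambda\to0$ as $\lambda\to\infty$. Let $t\ge q$. Then the penalty is not $q$-exact for any full-spark dictionary with $m\ge n+q$.

For $q=1$, this proves the case of Lemma 5 in [12] where the slope of $h$ vanishes at infinity, for null spaces of any dimension.

The dictionary in Theorem 2 contains cycles of bases. Moving orthogonal sources from one basis to the next shrinks their row norms by a factor close to $\sqrt{q/n}$. Before each move, one row must be deleted to leave $n-1$ sources, and by Lemma 1 this loses at most a factor $1-q/n$ in cost. When $\sqrt{q/n}<1-q/n$, any penalty with the correct global minima is forced to grow sublinearly. Lemma 2 then produces a wrong local minimum.

**Corollary 1.** Let $q^*(k)$ be the least $q$ such that every full-spark dictionary with more than $k$ rows admits a $k$-exact penalty of order $q$. Then

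$$\beta\,(k+1)\ \le\ q^*(k)\ \le\ k.$$

For penalties with the algebraic form (5) and arbitrary non-negative coefficients, the threshold is exactly $k$. This holds even when $n$ is much larger than $k$.

**Theorem 3.** Let $q\ge1$, $n\ge q+2$ and $t\ge q+1$. There is a full-spark $n\times2n$ dictionary for which no penalty (4) with $f(\gamma)=\sum_{|T|=q}c_T\prod_{i\in T}\gamma_i$ and $c_T\ge0$ is $(q+1)$-exact.

### 4.3 Dictionary Dependence Is Necessary

We now remove the restriction on order and require the penalty to be chosen before the dictionary.

**Theorem 4.** Let $n\ge3$, $m>2n$ and $t\ge2$. For every penalty there is a full-spark $n\times m$ unit-norm tight frame for which it is not 2-exact.

Two sources is the smallest possible number, because the $\ell_{1,2}$ norm is 1-exact on all such frames by Theorem 1. The result covers $\ell_1-\ell_2$, sorted $\ell_1$ and two-level $\ell_1$ penalties [11] applied to the row norms. Wipf [12] suggested that the robustness of Type II comes from its dependence on the dictionary. Theorem 4 shows that, among continuous non-decreasing functions of the row norms, no other feature can replace this dependence.

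## 5 Conclusion

The Type II guarantee for orthogonal sources needs both dictionary dependence and high-order coupling. The order can be reduced from $n$ to the number of sources $k$, but in the worst case it cannot be reduced below $0.381k$.

These are noiseless, worst-case statements about functions of the row norms. Theorem 2 takes $k=n-1$, and it uses the monotonicity of each term in Definition 2, so it does not cover sums with cancellation between terms. We have not determined whether $q^*(k)=k$ in general.

## Appendix

We use three preliminary facts.

**(A) Formula (4) defines a penalty.** Monotonicity and $F(0)=0$ are immediate. As an infimum of continuous functions, $F$ is upper semicontinuous. For $0<\epsilon<1$, every $r'$ close enough to $r$ satisfies $r'\ge(1-\epsilon)r$, and then $F(r')\ge(1-\epsilon)^2F(r)$. So $F$ is continuous. By continuity of $f$, we may also allow $\gamma_i=0$ wherever $r_i=0$, with the convention $0/0=0$.

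**(B) Minima are attained.** Let $\Phi$ have full spark, and let $\gamma\ge0$ make $\Sigma=\Phi\Gamma\Phi^\top$ invertible. Among feasible matrices whose rows vanish where $\gamma$ does, the unique minimizer of $\sum_ir_i^2/\gamma_i$ is

$$X(\gamma)=\Gamma\Phi^\top\Sigma^{-1}Y,$$

with value $\mathrm{Tr}[Y^\top\Sigma^{-1}Y]$. By Cramer's rule and the Cauchy–Binet formula, $X(\gamma)$ is the average of the basic solutions $\Phi_B^{-1}Y$ (padded with zeros, $|B|=n$), with weights proportional to $\det(\Phi_B)^2\prod_{i\in B}\gamma_i$; see [3]. It therefore lies in their convex hull $\mathcal H$, which is compact.

Given a feasible $X$ and $\epsilon>0$, minimize $\|X'\|_{\mathcal F}^2$ over feasible $X'$ with $r_i(X')^2\le r_i(X)^2+\epsilon$ for all $i$. Slater's condition holds, so the minimizer is $X(\gamma)$ with $\gamma_i=1/(1+\mu_i)$ for Lagrange multipliers $\mu_i\ge0$. Letting $\epsilon\to0$ gives $X'\in\mathcal H$ with $r(X')\le r(X)$.

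Now let $K\subset[0,\infty)^m$ be closed and closed under decreasing entries. It follows that any penalty attains its minimum over the feasible $X$ with $r(X)\in K$, provided there is such an $X$.

**(C) Feasible points persist under perturbation.** Suppose $\Phi_j\to\Psi$, where $\Psi$ has rank $n$, and $\Psi X=\Psi X_0$. Let $\Pi_j$ be the orthogonal projector onto the null space of $\Phi_j$. Then $X_j=X_0+\Pi_j(X-X_0)$ satisfies $\Phi_jX_j=\Phi_jX_0$ and $X_j\to X$.

***Proof of Theorem 1***: Let $S$ be the row support of $X_0$. Since the sources are independent, $Y$ and $\Phi_S$ have the same range. If a feasible $X$ has row support $V$ with $|V|<n$, full spark forces $S\subset V$ and then $X=X_0$.

Suppose $X\ne X_0$ is a local minimizer, so that $|V|\ge n$. The infimum defining $g_q(X)$ is attained at some $\gamma$ with support $V$. To see this, set $\gamma_i=0$ off $V$. On a sublevel set, the quadratic terms bound each $\gamma_i$ with $i\in V$ from below. Each such $i$ belongs to a $q$-subset of $V$, whose coefficient in (5) is positive, and this bounds $\gamma_i$ from above.

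With this $\gamma$ fixed, local minimality of $X$ implies $X=X(\gamma)$. Define

$$\mathcal L(\gamma')=\mathrm{Tr}[Y^\top(\Phi\Gamma'\Phi^\top)^{-1}Y]+e_q(\Phi\Gamma'\Phi^\top).$$

For $\gamma'\ge0$ near $\gamma$, the matrix $X(\gamma')$ is near $X$, so $\mathcal L(\gamma')\ge g_q(X(\gamma'))\ge g_q(X)=\mathcal L(\gamma)$. Thus $\gamma$ is a local minimizer of $\mathcal L$ on the orthant.

Put $\Sigma=\Phi\Gamma\Phi^\top$, $e=e_q(\Sigma)$, $w_i=\Sigma^{-1/2}\phi_i$, and

$$A=e^{-1}\Sigma^{-1/2}YY^\top\Sigma^{-1/2},\qquad P=e^{-1}\Sigma^{1/2}\,\nabla e_q(\Sigma)\,\Sigma^{1/2}.$$

The $j$-th eigenvalue of $P$ is the fraction of $e_q(\Sigma)$ contributed by monomials containing the $j$-th eigenvalue of $\Sigma$. Hence $\mathrm{Tr}\,P=q$ and $0\prec P\preceq I$, with $P\prec I$ if $q<n$. The first-order conditions for $\mathcal L$ are

$$w_i^\top(P-A)w_i\ge0\quad\text{for all }i,\quad\text{with equality if }\gamma_i>0. \tag{8}$$

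Since $\sum_i\gamma_iw_iw_i^\top=I$, they give $\mathrm{Tr}\,A=q$. Since $A$ has rank $k$, we get $\mathrm{Tr}\,A^2\ge q^2/k$.

Let $A_0=e^{-1}\sum_ir_i(X_0)^2w_iw_i^\top$. If $a\le b$ are the extreme eigenvalues of the normalized source Gram matrix, then $aA_0\preceq A\preceq bA_0$. Using (8) for the third inequality,

$$\frac{q^2}{kb}\le\frac{\mathrm{Tr}\,A^2}{b}\le\mathrm{Tr}[AA_0]\le\mathrm{Tr}[PA_0]\le\frac{\mathrm{Tr}[PA]}{a}\le\frac qa .$$

The last inequality is strict if $q<n$. So $q\le k\kappa(X_0)$, strictly if $q<n$, contrary to the hypothesis. By (B) a global minimizer exists, and it must be $X_0$. ∎

***Proof of Lemma 1***: In form (3), each term is non-negative and is unchanged by at least $p-q$ of the $p$ deletions. This gives (7).

In form (4), regard the $f_T$ as functions of the precisions. They are non-negative, non-increasing and convex. Take arbitrary precision vectors $u^{(j)}>0$ for $j\in V$, and set

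$$u_i=\frac1{p-q}\sum_{j\in V\setminus\{i\}}u_i^{(j)}.$$

Then

$$(p-q)\sum_ir_i^2u_i=\sum_{j\in V}\sum_i\big(r_i^{(j)}\big)^2u_i^{(j)}.$$

For each $T$, choose $J\subset V\setminus T$ with $|J|=p-q$. Entrywise, $u_T$ is at least the average of $u_T^{(j)}$ over $j\in J$. Therefore

$$(p-q)f_T(u_T)\le\sum_{j\in J}f_T\big(u_T^{(j)}\big)\le\sum_{j\in V}f_T\big(u_T^{(j)}\big).$$

Add these relations and take the infimum over each $u^{(j)}$. ∎

***Proof of Lemma 2***: If every term vanishes identically, then $F\equiv0$ and every feasible point is a minimizer. Otherwise fix a term $\psi=h_T$ or $\psi=f_T$ that is not identically zero.

Call $V\subset T$ *active* if $\psi(\lambda\mathbf 1_V)>0$ for some $\lambda$. The set $T$ is active, the empty set is not, and supersets of active sets are active. The term $\psi$ vanishes at every point with inactive support. Choose $\tau>0$ and $0<c\le\tau$ such that $\psi(\tau\mathbf 1_V)\ge c$ for all active $V$.

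For a vector $r$, write

$$V_\ge(r)=\{i\in T:r_i\ge\tau\},\qquad V_>(r)=\{i\in T:r_i>\tau\}.$$

Let $r^-$ have entries $\max(r_i-\tau,0)$ on $T$ and $r_i$ elsewhere. We claim that

$$V_\ge(r)\text{ active and }V_>(r)\text{ inactive}\quad\Longrightarrow\quad F(r^-)\le F(r)-c. \tag{9}$$

In form (3), $h_T$ falls from at least $c$ to zero and no other term increases. In form (4), consider any $\gamma>0$. If $\gamma_i<\tau$ for some $i\in V_\ge(r)$, passing to $r^-$ lowers the $i$-th quadratic term by at least $\tau^2/\gamma_i>c$. Otherwise $f_T(\gamma_T)\ge c$. In that case pass to $r^-$ and send $\gamma_i\to0$ for all $i\in T\setminus V_>(r)$, where $r_i^-=0$. Then $f_T$ tends to zero and no other term increases. This proves (9).

Let $O$ be a $|T|\times t$ matrix with orthonormal rows. For $s>0$, let $X_s$ equal $sO$ on the rows $T$ and zero elsewhere, and put $Y_s=\Phi X_s$. The set $K=\{r:V_>(r)\text{ is inactive}\}$ is closed and closed under decreasing entries. Define

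$$M(s)=\min\{g(X):\ \Phi X=Y_s,\ r(X)\in K\}.$$

A basic solution on $n$ fixed columns outside $T$ satisfies both constraints and has row norms $O(s)$. So the minimum exists by (B), and $M(s)=o(s)$. Put $\sigma=\tau\sqrt q$. There must be an $s>\sigma$ with

$$M(s)<M(s-\sigma)+c, \tag{10}$$

since otherwise $M((j+1)\sigma)\ge jc$ for all $j$.

Let $X$ attain $M(s)$, write $r=r(X)$, and suppose $V_\ge(r)$ is active. Shrink the rows of $X$ in $T$ to obtain $X^-$ with row norms $r^-$. The removed block $\Delta\in\mathbb R^{|T|\times t}$ has spectral norm at most $\sigma$, and

$$\Phi X^-=Y_s(I-E),\qquad E=O^\top\Delta/s,\qquad\|E\|\le\sigma/s<1.$$

The matrix $X'=(1-\sigma/s)X^-(I-E)^{-1}$ satisfies $\Phi X'=Y_{s-\sigma}$ and $r(X')\le r^-$. In particular $r(X')\in K$. By (9), $M(s-\sigma)\le M(s)-c$, which contradicts (10).

Hence $V_\ge(r)$ is inactive, and every matrix near $X$ has its row norms in $K$. So $X$ is a local minimizer of (2) for $X_0=X_s$. It differs from $X_s$, because $s>\tau$ implies $r(X_s)\notin K$. ∎

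***Proof of Theorem 2 and Corollary 1***: Put $\omega=n/(n-q)$. The hypothesis $q<\beta n$ gives $\sqrt{q/n}<1/\omega$. Choose $\theta,\nu>0$ with

$$\frac qn+\theta^2\Big(1-\frac qn\Big)<\nu^2,\qquad\nu\omega<1.$$

Then choose an integer $L\ge1$ so large that

$$ab<1,\qquad\text{where}\quad a=2\nu^L,\quad b=\binom nq\omega^{L+1}. \tag{11}$$

*The dictionary.* For each $q$-subset $T\subset\{1,\dots,n\}$, let $P_T$ be the coordinate projector onto $T$. Choose an orthogonal matrix $U_T$ such that $U_T^\top P_TU_T$ has constant diagonal $q/n$. This is possible because every real symmetric matrix is orthogonally similar to one with constant diagonal [6]. Define

$$A_{T,l}=\big(P_T+\theta^{L-l}(I-P_T)\big)U_T,\qquad l=0,\dots,L.$$

These invertible matrices have three properties:

- $A_{T,0}^{-1}P_T=U_T^\top P_T$ has row norms $\sqrt{q/n}<1$.
- $A_{T,l+1}^{-1}A_{T,l}=U_T^\top(P_T+\theta(I-P_T))U_T$ has squared row norms $q/n+\theta^2(1-q/n)<\nu^2$.
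- $A_{T,L}=U_T$ has row norms $1<2$.

Form a dictionary from the columns of $I$, indexed by $B_*=\{1,\dots,n\}$, and the columns of all the $A_{T,l}$, keeping one copy of any repeated vector. Let $B_{T,l}$ index the columns of $A_{T,l}$. No column of $A_{T,0}$ is a coordinate vector, since its projection under $P_T$ has norm strictly between 0 and 1. So $m\ge2n\ge n+q$.

Let $\mu(S,B)$ denote the largest row norm of $\Phi_B^{-1}\Phi_S$. The three properties say that

$$\mu(T,B_{T,0})<1,\qquad\mu(B_{T,l},B_{T,l+1})<\nu,\qquad\mu(B_{T,L},B_*)<2. \tag{12}$$

These finitely many strict inequalities survive a small perturbation. We may therefore take $\Phi$ to have full spark.

*Consequences of exactness.* Suppose a penalty of order $q$ is $(n-1)$-exact for $\Phi$. Place orthogonal sources of norm $\lambda$ on a set $S$ with $|S|\le n-1$. The basic solution on an $n$-set $B$ has row norms at most $\mu(S,B)\lambda$, and it costs at least as much as the sources. Thus

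$$F(\lambda\mathbf 1_S)\le F\big(\mu(S,B)\lambda\mathbf 1_B\big)\qquad(|S|\le n-1). \tag{13}$$

If $|S|=n$, Lemma 1 supplies $j\in S$ with $F(\lambda\mathbf 1_S)\le\omega F(\lambda\mathbf 1_{S\setminus\{j\}})$. Deleting $j$ from $S$ does not increase $\mu(S,B)$, so

$$F(\lambda\mathbf 1_S)\le\omega\,F\big(\mu(S,B)\lambda\mathbf 1_B\big)\qquad(|S|=n). \tag{14}$$

Applying Lemma 1 repeatedly also gives, for any set $V$ with $|V|\ge q$,

$$F(\lambda\mathbf 1_V)\le\binom{|V|}q\max_{T\subset V,\ |T|=q}F(\lambda\mathbf 1_T). \tag{15}$$

*Sublinear growth.* Let $G(\lambda)=F(\lambda\mathbf 1_{B_*})$. For a given $\lambda$, let $T$ attain the maximum in (15) with $V=B_*$. By (12), one use of (13), and $L+1$ uses of (14),

$$G(\lambda)\le\binom nqF(\lambda\mathbf 1_{B_{T,0}})\le\binom nq\omega^LF(\nu^L\lambda\mathbf 1_{B_{T,L}})\le b\,G(a\lambda).$$

Since $b>1$, (11) gives $a<1$. For $j\ge1$ and $a^{-(j-1)}\le\lambda\le a^{-j}$, it follows that $G(\lambda)/\lambda\le(ab)^jG(1)/a$. Hence $G(\lambda)=o(\lambda)$.

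Let $C=\max_{|S|=q}\mu(S,B_*)$, where $S$ ranges over subsets of all $m$ columns. By (15) and (13),

$$F(\lambda\mathbf 1)\le\binom mqG(C\lambda)=o(\lambda).$$

Lemma 2 now shows that the penalty is not $q$-exact. This is a contradiction, since $q\le n-1$.

*Normalization.* Replacing $\Phi$ by $W\Phi D$ only rescales the rows of the unknown. This preserves orthogonality of sources and both forms in Definition 2. By Forster's theorem [5], we may take $\Phi$ to be a unit-norm tight frame.

*Size.* If $n=3q$, take $\theta=1/6$ and $\nu=3/5$. Then $\nu\omega=9/10$, and (11) holds with $L=O(n)$. For each $T$, partition $\{1,\dots,n\}$ into ordered triples whose first members form $T$. Let $U_T$ act on each triple by one fixed $3\times3$ orthogonal matrix with first row $(1,1,1)/\sqrt3$. A column of $A_{T,l}$ is then determined by a triple, a position in the triple, and $l$. So $m\le n+3n^3(L+1)=O(n^4)$.

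Corollary 1 follows from Theorem 1 and from Theorem 2 with $n=k+1$. ∎

***Proof of Theorem 3***: We use nearly parallel columns, as does the example in [12, Eq. (14)]. Take full-spark dictionaries $\Phi_j\to[I\ \ I]$. Write $F_c$ for the penalty with coefficient vector $c$, and suppose that each $\Phi_j$ has a $(q+1)$-exact penalty $F_{c^j}$.

Necessarily $c^j\ne0$. Scaling $c$ by a positive constant only scales $F_c$, so we may assume $\max_Tc^j_T=1$. Passing to a subsequence, $c^j\to c$.

Choose $T$ with $c_T=1$ and choose $a\in T$. Let $b$ index the other copy of column $a$ in $[I\ \ I]$. Let $X_0$ have orthonormal sources on $S=T\cup\{b\}$. Obtain $X$ by replacing rows $a$ and $b$ with their mean, which has norm $1/\sqrt2$. By (C) and exactness, there are $X_j\to X$ with $F_{c^j}(\mathbf 1_S)\le F_{c^j}(r(X_j))$.

For each $\epsilon\in(0,1)$, eventually $c^j\ge(1-\epsilon)c$, and so $F_{c^j}\ge(1-\epsilon)F_c$. Also $F_c(r)$ is jointly upper semicontinuous in $(c,r)$. In the limit,

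$$F_c(\mathbf 1_S)\le F_c(r(X)).$$

Now put $H=F_c(\mathbf 1_S)+1$. Any $\gamma$ whose objective in (4) at $r=\mathbf 1_S$ is at most $H$ has $\gamma_i\ge1/H$ on $S$ and $\prod_{i\in T}\gamma_i\le H$. Hence $\gamma_a\le H^q$. It follows that $F_c(r(X))\le F_c(\mathbf 1_S)-1/(2H^q)$, a contradiction. ∎

***Proof of Theorem 4***: Call a dictionary *admissible* if it is a full-spark $n\times m$ unit-norm tight frame.

*Degenerate limits.* Fix $V$ with $2\le|V|\le n$. We first construct a limit $\Psi_V$ of admissible dictionaries in which a set of at most $n$ columns is dependent exactly when it contains $V$.

Choose $a\in V$. Take the columns other than $a$ to have full spark, and take $\phi_a$ generic in the span of the columns in $V\setminus\{a\}$. A set of at most $n$ columns that contains $a$ and omits some $b\in V$ is independent when $\phi_a=\phi_b$, and hence for generic $\phi_a$. The resulting matrix $\Phi^\circ$ therefore has the required dependencies.

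Take full-spark $\Phi_j^\circ\to\Phi^\circ$. We normalize these by the standard variational argument [1], checking that the normalizations stay bounded. Let $z\ne0$ satisfy $\sum_iz_i=0$, and list the indices in decreasing order of $z_i$. From the first $n+1$ indices, delete the last member of $V$ if they contain $V$, and otherwise delete the last index. What remains is a basis $B$ of $\Phi^\circ$. For $1\le l<m$, it contains at least

$$\min\{n,\max\{1,l-1\}\}>ln/m$$

of the first $l$ indices, because $m>2n$. Summation by parts gives $\sum_{i\in B}z_i>0$.

By compactness and Cauchy–Binet, there are constants $c,C>0$ such that, for all large $j$ and all $z$ with $\sum_iz_i=0$,

$$\Lambda_j(z):=\log\det\big(\Phi_j^\circ\,\mathrm{diag}[e^z]\,\Phi_j^{\circ\top}\big)\ge c\|z\|-C.$$

Since $\Lambda_j(0)$ is bounded, $\Lambda_j$ has a minimizer $z^j$ on this hyperplane, and the $z^j$ are bounded. Let $\Sigma_j$ be the matrix inside the determinant at $z^j$. The partial derivatives of $\Lambda_j$ at $z^j$ are the squared column norms of $\Sigma_j^{-1/2}\Phi_j^\circ\,\mathrm{diag}[e^{z^j/2}]$. They are equal and sum to $n$. Thus

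$$\Phi_j=\sqrt{m/n}\;\Sigma_j^{-1/2}\Phi_j^\circ\,\mathrm{diag}[e^{z^j/2}]$$

is admissible. A subsequence converges to $\Psi_V=W\Phi^\circ D$ with $W$ and $D$ invertible and $D$ diagonal, so the dependencies are preserved.

The matrix $\Psi_V$ has a null vector $v$ with support exactly $V$. Any null vector with at most $n$ nonzero entries is a multiple of $v$. Indeed, if it is nonzero its support contains $V$, and subtracting a multiple of $v$ leaves a null vector on an independent set.

Now suppose a single penalty $g=F\circ r$ is 2-exact for all admissible dictionaries.

*Step 1: $F(r)>0$ whenever $r$ has at least $n$ nonzero entries.* Take any admissible dictionary and an $n$-set $B$ in the support of $r$. Let $X_0$ have one sufficiently small source outside $B$. The basic solution $X$ on $B$ has $r(X)\le r$, so $F(r)\ge g(X)>g(X_0)\ge0$.

*Step 2: $F$ vanishes on vectors with at most two nonzero entries.* Let $|V|=2$. The two columns of $\Psi_V$ in $V$ agree up to sign, and we may make them equal by flipping one column in every $\Phi_j$. Place orthogonal sources of norm $s$ on $V$. Replacing both by their mean preserves feasibility for $\Psi_V$. By (C), exactness and continuity,

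$$F(s\mathbf 1_V)\le F(s\mathbf 1_V/\sqrt2).$$

Iterating gives $F(s\mathbf 1_V)=0$ for every $s$, and monotonicity completes the step.

*Step 3: If $F$ vanishes on vectors with at most $p$ nonzero entries, $2\le p<n$, then the same holds for $p+1$.* Let $|V|=p+1$, and scale $v$ so that $|v_i|\ge1$ on $V$. Fix $a\in V$, $s>0$ and a unit vector $o\in\mathbb R^t$. Let $X_0$ have the single source $sv_ao^\top$ in row $a$, and put $Z=X_0-svo^\top$. Then $\Psi_VZ=\Psi_VX_0$. Also $g(Z)=0$, because $Z$ has row support $V\setminus\{a\}$.

By (C), there are $Z_j\to Z$ feasible for $\Phi_j$. Within the feasible set for $\Phi_j$, consider the closed Frobenius ball of radius $s/2$ about $Z_j$. For large $j$ it excludes $X_0$. By exactness, $g$ cannot attain its minimum over this ball at an interior point. So some boundary point costs at most $g(Z_j)$. Passing to a subsequential limit gives a matrix $N$ with

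$$\Psi_VN=0,\qquad\|N\|_{\mathcal F}=s/2,\qquad g(Z+N)=0.$$

The rows of $Z+N$ in $V\setminus\{a\}$ have norm at least $s/2$, and its other rows equal those of $N$. By Step 1, $N$ therefore has fewer than $n$ nonzero rows. Hence $N=vw^\top$ with $\|w\|_2=s/(2\|v\|_2)$. It follows that

$$r(Z+N)\ge\frac{s}{2\|v\|_2}\,\mathbf 1_V.$$

Since $s$ is arbitrary, $F$ vanishes on all vectors supported in $V$.

By Steps 2 and 3, $F$ vanishes on vectors with $n$ nonzero entries. This contradicts Step 1. ∎
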